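\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{A short proof of the error bound for\\ shuffled total least squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shuffled total least squares matches two noisy point clouds that differ by an
unknown permutation and an unknown linear map. We give a short, elementary proof
of Wang and Sussman's bound on the Procrustes quadratic loss of this estimator,
and improve its dependence on the signal-to-noise ratio from
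$\mathrm{snr}^{-1/2}$ to $\mathrm{snr}^{-1}$. The bound as originally printed
lacks a square root on the noise variance. We prove it for every covariance with
the root restored, prove the printed form when the variance is not too small,
and show that the printed form is false without such a restriction.
\end{abstract}

\section{Introduction}\label{s:intro}

In image registration, network alignment and the merging of databases, the same
objects are measured twice and the pairing between the measurements is lost. The
two measurements typically use different coordinates, and both contain errors.

Linear regression accounts for the change of coordinates. Shuffled regression
\citep{PWC16,PWC17} adds an unknown pairing, whereas total least squares (TLS)
\citep{GL80} adds errors in the design. \citet{WS22} allow both, in the model
\begin{equation}\label{eq:model}
Y_1=X+E_1,\qquad Y_2=\Pi^*XR+E_2 .
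\end{equation}
Only $Y_1,Y_2\in\mathbb{R}^{n\times p}$ are observed. The design $X$, the
coefficients $R\in\mathbb{R}^{p\times p}$ and the permutation matrix $\Pi^*$ are
fixed and unknown, and $E_1,E_2$ are noise. Their main theorem bounds the error
of the TLS estimator of $\Pi^*$, measured up to an orthogonal transformation.

\subsection{Contributions}

We give a simpler proof of that theorem. The square root of the TLS objective is
the distance to the set of matrices of rank at most $p$. The noise moves the
data by the same distance whichever permutation is tried, so the triangle
inequality handles all permutations at once. What remains is to find the
eigenvalues of a $2\times2$ matrix and to bound the tail of one scalar random
variable. The only result used beyond basic linear algebra and Markov's
inequality is the Eckart--Young formula, on which the definition of the
estimator already rests.

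The resulting bound is stronger than the original, holds with the same
probability, and needs no further assumptions. We also correct the power of the
noise variance in the original statement, and show by a counterexample that a
correction is necessary.

\subsection{Organization}

Section~\ref{s:background} covers notation and earlier work, and
Section~\ref{s:problem} gives the assumptions, the estimator and the loss.
Section~\ref{s:main} states and interprets the results, and
Section~\ref{s:discussion} notes some extensions. The theorem is proved in
Appendix~\ref{app:proof} from the two lemmas of Appendix~\ref{app:lemmas}.
Appendix~\ref{app:counter} verifies the counterexample.

\section{Background and Related Work}\label{s:background}

We write $\mathcal{P}_n$ for the $n\times n$ permutation matrices,
$\mathcal{O}(p)$ for the $p\times p$ orthogonal matrices, $e_i$ for the standard
basis vectors, and $[A|B]$ for horizontal concatenation. Eigenvalues
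$\lambda_i$ of a symmetric matrix are listed from largest to smallest, and
$\sigma_i(M)=\lambda_i(M^TM)^{1/2}$. The Frobenius norm is $\|\cdot\|_F$.

\subsection{Total Least Squares as a Distance}

For $M\in\mathbb{R}^{n\times 2p}$, the formula of \citet{EY36} reads
\begin{equation}\label{eq:EY}
d(M):=\min_{\rank(Z)\le p}\|M-Z\|_F
=\Big(\sum_{i=p+1}^{2p}\sigma_i^2(M)\Big)^{1/2}.
\end{equation}
When the pairing is known, TLS fits a matrix of rank at most $p$ to the
concatenated observations, and $d^2$ is its residual sum of squares
\citep{GL80}.

\subsection{Latent Permutation Estimation}

\citet{CD16} study the matching of two noisy copies of the same features, which
corresponds to $R=I$, and find the separation needed for exact recovery.
\citet{GKM26} allow an unknown scalar dilation and a translation.
\citet{TCYZ21} match two blocks of a low-rank matrix by minimizing a nuclear
norm, and bound the Hamming error under conditions on the singular vectors.
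These works concern other estimators and other losses.

For a design observed without noise, \citet{PWC17} bound the prediction error of
least squares. The first part of the proof of their Theorem~1 uses the standard
fact that a least-squares fit lies within twice the norm of the noise from the
true mean. Our triangle-inequality step adapts this fact to a noisy design.

The only earlier proof we know of the bound considered here is that of
\citet{WS22}. It expands two Gram matrices into signal, noise and cross terms,
separates them by Weyl's inequalities, bounds eight cross-term blocks, and
invokes a matrix concentration theorem. Two further lemmas, one proved with
matrix Lagrange multipliers, connect the result to the loss. We keep their plan
of comparing the loss with the noiseless TLS objective, and their removal of $R$
by a block-diagonal factor. The expansion, the cross terms, the matrix
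concentration and the multipliers are all unnecessary.

\section{Problem Setting and Evaluation Criteria}\label{s:problem}

\subsection{Problem Setting}

The three assumptions are those of \citet{WS22}.

\begin{assumption}\label{a:X}
(Latent Design Matrix) The condition number of $X$ is one. Equivalently,
$X^TX=s^2I_p$ for some $s>0$.
\end{assumption}

\begin{assumption}\label{a:R}
(Coefficient Matrix) $\sigma_p(R)\le1\le\sigma_1(R)$.
\end{assumption}

\begin{assumption}\label{a:E}
(Noise Variables) The $2n$ rows of $E_1$ and $E_2$ are independent
$\mathcal{N}(0,\Sigma)$ vectors.
\end{assumption}

We take $n\ge2$, $\sigma_p(R)>0$ and $\Sigma\ne0$, since otherwise the original
bound is vacuous or undefined.

\subsection{Estimator and Evaluation Metric}

Set $E=[E_2|E_1]$, and for $\Pi\in\mathcal{P}_n$ set $Y_\Pi=[Y_2|\Pi Y_1]$ and
$M_\Pi=[\Pi^*XR|\Pi X]$. The shuffled TLS estimator is any
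\begin{equation}\label{eq:estimator}
\hat\Pi\in\argmin_{\Pi\in\mathcal{P}_n}\sum_{i=p+1}^{2p}\sigma_i^2(Y_\Pi)
=\argmin_{\Pi\in\mathcal{P}_n}d(Y_\Pi).
\end{equation}
Its error is measured by the normalized Procrustes quadratic loss
\[
L(\hat\Pi)=\frac{1}{\|X\|_F^2}\min_{Q\in\mathcal{O}(p)}
\|\Pi^*X-\hat\Pi XQ\|_F^2 .
\]
The minimum over $Q$ is needed because an orthogonal symmetry of the point cloud
can be absorbed into $R$.

\section{Main Results}\label{s:main}

\subsection{Main Result}

\begin{thm}\label{thm:main}
Consider model \eqref{eq:model} under Assumptions~\ref{a:X}--\ref{a:E}, and let
$\hat\Pi$ satisfy \eqref{eq:estimator}. Let $\eta>0$ and $0<c\le1$ (for instance
$c=1/32$), and put
$a_n=\sqrt{\frac{\tr(\Sigma)}{\lambda_1(\Sigma)}\frac{\log n}{cn}}$.
\begin{enumerate}
\item[(a)] For every realization of the noise,
\begin{equation}\label{eq:det}
L(\hat\Pi)\le\frac{8\|E\|_F^2}{\sigma_p^2(R)\|X\|_F^2}.
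\end{equation}
\item[(b)] With probability greater than $1-n^{-\eta^2}$,
\begin{equation}\label{eq:prob}
L(\hat\Pi)\le
\frac{4(1+\eta a_n)\sqrt{2np\lambda_1(\Sigma)}}{\sigma_p(R)\|X\|_F}.
\end{equation}
\item[(c)] On the same event,
\begin{equation}\label{eq:corrected}
L(\hat\Pi)\le\frac{2p(1+\eta a_n)}{\sigma_p^2(R)\|X\|_F^2}
\Big[16\sigma_1(R)\|X\|_F\sqrt{2n\lambda_1(\Sigma)}+2n\lambda_1(\Sigma)\Big],
\end{equation}
and, if $\lambda_1(\Sigma)\ge1/(64p)$, also
\begin{equation}\label{eq:printed}
L(\hat\Pi)\le\frac{2p(1+\eta a_n)}{\sigma_p^2(R)\|X\|_F^2}\,
\lambda_1(\Sigma)\Big[16\sigma_1(R)\|X\|_F\sqrt{2n}+2n\Big].
\end{equation}
\end{enumerate}
\end{thm}

Part (c) is the theorem of \citet{WS22}, as explained in
Section~\ref{ss:printed}. Part (a) gives more. Write
$\mathrm{snr}=\|X\|_F^2/(n\tr\Sigma)$. Inserting the noise bound
\eqref{eq:event} into \eqref{eq:det} shows that, with probability greater than
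$1-n^{-\eta^2}$,
\begin{equation}\label{eq:snr}
L(\hat\Pi)\le\frac{16}{\sigma_p^2(R)\,\mathrm{snr}}
\Big(1+\eta\sqrt{\tfrac{\log n}{n}}\Big)^2 .
\end{equation}
The leading term of \eqref{eq:corrected} decays only like $\mathrm{snr}^{-1/2}$
and grows with $\sigma_1(R)$. It originates in the cross terms of the Gram
matrices, which our proof never forms.

\subsection{Relation to the Original Statement}\label{ss:printed}

Theorem~1 of \citet{WS22} asserts \eqref{eq:printed}, with probability greater
than $1-n^{-\eta^2}$ and an absolute constant $c\ge1/32$, but with no condition
on $\lambda_1(\Sigma)$. That inequality depends on the unit of measurement.
Multiplying $X,E_1,E_2$ by a common factor changes its first term, although it
changes neither $\hat\Pi$ nor the loss. Inequality \eqref{eq:corrected} is
exactly \eqref{eq:printed} read in units where $\lambda_1(\Sigma)=1$.

The square root is lost in the last line of the original proof, which uses
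$\sqrt{x}\le x$ for $x=(1+\eta a_n)\lambda_1(\Sigma)$. That step needs $x\ge1$.
Whenever $\eta a_n\le63$, and so for fixed $\eta,p$ and large $n$, this
requirement implies the condition in part (c). Moreover, no proof can give
\eqref{eq:printed} for all $\eta$ without a lower bound on $\lambda_1(\Sigma)$,
even if $x\ge1$ is assumed.

\begin{prop}\label{prop:counter}
Let $n\ge2$, $c\ge1/32$ and $0<\lambda\le10^{-5}$. Take $p=1$, $R=1$,
$\Sigma=\lambda$, $\Pi^*=I$ and $X=25\sqrt n\,e_1$, and define $\eta$ by
$(1+\eta a_n)\lambda=1$. Then Assumptions~\ref{a:X}--\ref{a:E} hold, but
\eqref{eq:printed} fails with probability greater than $n^{-\eta^2}$.
\end{prop}

For moderate $\eta$, the printed form also holds with arbitrarily small noise,
provided the design has the usual scale. Take $c=1/32$ and $\eta a_n\le20$. The
squared factor in \eqref{eq:snr} is then at most
$(1+\eta a_n/\sqrt{32})^2\le1+\eta a_n$. Hence, for every $\Sigma$, inequality
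\eqref{eq:printed} holds with its whole bracket replaced by $8n$. This implies
\eqref{eq:printed} itself when $\|X\|_F^2\ge n/8$. We do not determine whether
$8n$ can be lowered to $2n$ for such $\eta$.

\section{Discussion}\label{s:discussion}

Part (a) makes no use of Assumption~\ref{a:E}. It therefore covers the
correlated and heteroscedastic errors that \citet{WS22} list as desirable
extensions, and requires only a bound on $\|E\|_F$. For example, any noise with
$\mathbb{E}\|E\|_F^2=2n\tr\Sigma$ gives
$\mathbb{E}L(\hat\Pi)\le16/(\sigma_p^2(R)\,\mathrm{snr})$.

Exact minimization is not needed either. The proof uses only
$d(Y_{\hat\Pi})\le d(Y_{\Pi^*})$, so it applies to the output of any algorithm
that fits the data at least as well as the true permutation. We have not
addressed how to find such a permutation efficiently, or whether \eqref{eq:snr}
is minimax optimal.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}

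We show that the noiseless matrix $M_{\hat\Pi}$ is close to a matrix of rank at
most $p$. Lemma~\ref{lem:procrustes} turns this into a bound on the loss, and
Lemma~\ref{lem:tail} controls the noise.

\paragraph{Part (a).}
For every $\Pi$ we have $\|Y_\Pi-M_\Pi\|_F=\|[E_2|\Pi E_1]\|_F=\|E\|_F$. Since
$M_{\Pi^*}=\Pi^*X[R|I_p]$ has rank at most $p$, it follows that
$d(Y_{\hat\Pi})\le d(Y_{\Pi^*})\le\|E\|_F$. Thus some $Z$ of rank at most $p$
lies within $\|E\|_F$ of $Y_{\hat\Pi}$, and the triangle inequality gives
\[
\|M_{\hat\Pi}-Z\|_F\le2\|E\|_F .
\]
Let $D=\diag(R^{-1},I_p)$, whose operator norm is $1/\sigma_p(R)$ by
Assumption~\ref{a:R}. Then $M_{\hat\Pi}D=[\Pi^*X|\hat\Pi X]$ and
$\rank(ZD)\le p$. By Lemma~\ref{lem:procrustes} with $A=\Pi^*X$ and
$B=\hat\Pi X$,
\[
\|X\|_F^2\,L(\hat\Pi)=2\,d(M_{\hat\Pi}D)^2
\le2\|(M_{\hat\Pi}-Z)D\|_F^2\le\frac{8\|E\|_F^2}{\sigma_p^2(R)} .
\]

\paragraph{Part (b).}
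Apply Lemma~\ref{lem:tail} with $t=\eta\sqrt{2\lambda_1(\Sigma)\log n}$. Since
$\lambda_1(\Sigma)\le\tr\Sigma\le p\lambda_1(\Sigma)$ and $c\le1$, with
probability greater than $1-n^{-\eta^2}$ we have
\begin{equation}\label{eq:event}
\|E\|_F\le\sqrt{2n\tr\Sigma}\,\Big(1+\eta\sqrt{\tfrac{\log n}{n}}\Big)
\le\sqrt{2np\lambda_1(\Sigma)}\,(1+\eta a_n).
\end{equation}
Lemma~\ref{lem:procrustes} also gives $L(\hat\Pi)\le2$, so by part (a)
\[
L(\hat\Pi)\le\sqrt{2L(\hat\Pi)}\le\frac{4\|E\|_F}{\sigma_p(R)\|X\|_F}.
\]
These two displays yield \eqref{eq:prob}.

\paragraph{Part (c).}
The first terms of \eqref{eq:corrected} and \eqref{eq:printed} equal the right
side of \eqref{eq:prob} multiplied, respectively, by
\[
8\sqrt p\;\frac{\sigma_1(R)}{\sigma_p(R)}
\qquad\text{and}\qquad
8\sqrt{p\lambda_1(\Sigma)}\;\frac{\sigma_1(R)}{\sigma_p(R)} .
\]
The former factor is always at least one, and the latter is at least one when
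$\lambda_1(\Sigma)\ge1/(64p)$. The second terms are nonnegative. \qed

\section{Technical Lemmas}\label{app:lemmas}

The first lemma sharpens the inequality in Lemma~2 of \citet{WS22} to an
identity. The change of basis in its proof is the classical one for the
Procrustes problem \citep{S66} and for principal angles \citep{BG73}.

\begin{lemma}\label{lem:procrustes}
If $A,B\in\mathbb{R}^{n\times p}$ satisfy $A^TA=B^TB=s^2I_p$, then
\[
\min_{Q\in\mathcal{O}(p)}\|A-BQ\|_F^2=2\,d([A|B])^2\le2\|A\|_F^2 .
\]
\end{lemma}

\begin{proof}
Nothing in the statement changes if $A,B$ are replaced by $AU,BV$ with
$U,V\in\mathcal{O}(p)$. By the singular value decomposition, we may therefore
assume $A^TB=\diag(\gamma_1,\dots,\gamma_p)$ with $\gamma_i\ge0$. Then
\[
\|A-BQ\|_F^2=2\sum_{i=1}^p(s^2-\gamma_iQ_{ii}).
\]
As $Q_{ii}\le1$, the minimum is attained at $Q=I_p$ and equals
$2\sum_i(s^2-\gamma_i)\le2\|A\|_F^2$. After reordering the columns, the Gram
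matrix of $[A|B]$ is block diagonal with blocks
$\left(\begin{smallmatrix}s^2&\gamma_i\\ \gamma_i&s^2\end{smallmatrix}\right)$,
whose eigenvalues are $s^2\pm\gamma_i$. So \eqref{eq:EY} gives
$d([A|B])^2=\sum_i(s^2-\gamma_i)$.
\end{proof}

The second lemma is the standard tail bound for the norm of a Gaussian vector;
compare \citet[Lemma~1]{LM00}. We include the usual Chernoff argument for
completeness.

\begin{lemma}\label{lem:tail}
Under Assumption~\ref{a:E}, for every $t>0$,
\[
\Pr\big(\|E\|_F>\sqrt{2n\tr\Sigma}+t\big)<e^{-t^2/(2\lambda_1(\Sigma))}.
\]
\end{lemma}

\begin{proof}
Rescale so that $\lambda_1(\Sigma)=1$, and put $m=\sqrt{2n\tr\Sigma}$ and
$\theta=t/(m+t)$. Diagonalizing $\Sigma$ gives $\|E\|_F^2=\sum_jw_jg_j^2$, where
the $g_j$ are independent standard normals, $0<w_j\le1$, and $\sum_jw_j=m^2$.
Since $-\log(1-x)<x/(1-\theta)$ for $0<x\le\theta$,
\[
\mathbb{E}\,e^{\theta\|E\|_F^2/2}=\prod_j(1-\theta w_j)^{-1/2}
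<\exp\Big(\frac{\theta m^2}{2(1-\theta)}\Big)=e^{tm/2}.
\]
By Markov's inequality,
$\Pr(\|E\|_F>m+t)<e^{tm/2-\theta(m+t)^2/2}=e^{-t^2/2}$.
\end{proof}

\section{Proof of Proposition~\ref{prop:counter}}\label{app:counter}

This appendix is not used in the proof of Theorem~\ref{thm:main}. It is a
standard two-point argument, based on shifting a Gaussian measure on a symmetric
set.

Put $s=25\sqrt n$ and $\epsilon=\eta a_n=1/\lambda-1$. The right side of
\eqref{eq:printed} equals $(800\sqrt2+4)/625<2$. For any true permutation
$\Pi^*$, the loss is $0$ if $\hat\Pi e_1=\Pi^*e_1$ and is $2$ otherwise.

Let $P_0$ be the law of $(Y_1,Y_2)\in\mathbb{R}^{2n}$ when $\Pi^*=I$, and let
$P_1$ be its law when $\Pi^*$ exchanges $e_1$ and $e_2$. Let $K$ be the open
ball of radius $s/2$ around the mean $(se_1,se_2)$ of $P_1$. For data in $K$,
inequality \eqref{eq:det} applied to the second model gives a loss below $2$, so
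$\hat\Pi e_1=e_2$. In the first model, therefore, \eqref{eq:printed} fails
throughout $K$.

Markov's inequality gives $P_1(K)\ge1-8n\lambda/s^2>1/2$. Let $W$ be the data
minus the mean of $P_1$, and let $v$ be the mean of $P_0$ minus that of $P_1$,
so that $\|v\|^2=2s^2$. Then
$dP_0/dP_1=\exp\big((\langle v,W\rangle-s^2)/\lambda\big)$. Both $K$ and $P_1$
are symmetric under $W\mapsto-W$, so
\[
P_0(K)=e^{-s^2/\lambda}\int_K\cosh\big(\langle v,W\rangle/\lambda\big)\,dP_1
>\tfrac12e^{-625n(1+\epsilon)}>e^{-626n(1+\epsilon)} .
\]
Finally, $\epsilon\ge10^5-1$ and $c\ge1/32$ give $c\epsilon^2>626(1+\epsilon)$.
Hence $P_0(K)>e^{-cn\epsilon^2}=n^{-\eta^2}$. \qed

\end{document}
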